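# AN ELEMENTARY PROOF OF BABU'S LIMIT THEOREM FOR DENSITY QUANTILE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

*SUMMARY.* For an i.i.d. sample from a distribution function $F$ that is $k\geqslant 2$ times continuously differentiable, with positive density, near finitely many fixed quantiles, Babu (1986) showed that his estimators of $1/f(F^{-1}(p))$ at these quantiles are asymptotically normal and independent. A short proof is given here. One deterministic estimate reduces the problem to a weighted sum of independent exponential variables, so no Bahadur–Kiefer representation or strong approximation is needed. The same proof applies when $F$ merely has a Taylor expansion of order $k$, with positive linear term, at each of the quantiles.

*AMS subject classification*: 62G30, 62G05, 62E20.

*Key words and phrases*: Density quantile function, order statistics, spacings, asymptotic normality.

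## 1. Introduction

For a distribution function $F$ with density $f$, the function $f(F^{-1}(p))$ is the *density quantile function* of Parzen (1979). Siddiqui (1960) and Bloch and Gastwirth (1968) estimated its reciprocal by a difference of two order statistics. Kernel versions were studied by Falk (1986) and Welsh (1988), and local polynomial versions by Jacobsen and Neumeyer (2026). Babu (1986, Theorem 1) found the joint limit law, centred at the true values, for a one-sided kernel of order $k$ with unbounded support. His proof uses an iterated logarithm bound for quantiles, the Bahadur–Kiefer representation and a strong approximation of the empirical process. The Bahadur–Kiefer representation is also the basis of the treatment of compactly supported kernels in Franguridi (2022).

Section 2 proves Babu's theorem without these tools, and Section 3 weakens its hypothesis. His separate bounds for the supremum over an interval are not considered. Writing a linear function of order statistics in terms of exponential variables is a classical device (Pyke, 1965; Chernoff, Gastwirth and Johns, 1967). So is comparing general quantiles with uniform ones (Csörgő and Révész, 1978). The point of this note is that the comparison needed here is the short deterministic Lemma 2 below, which asks for no information about the increments of the sample.

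We begin with the weights and two lemmas. Fix an integer $k\geqslant2$. Following Babu, let $h$ be the polynomial of degree at most $k$ with

$$\int_0^\infty y^jh(y)e^{-y}\,dy=\begin{cases}1,&j=0,1,\\ 0,&j=2,\dots,k.\end{cases}\tag{1}$$

It exists and is unique because the matrix of this linear system is the Gram matrix of $1,y,\dots,y^k$ in $L^2(e^{-y}dy)$. Put

$$g(x)=\int_x^\infty h(y)e^{-y}\,dy,\qquad \sigma^2=\int_0^\infty g(x)^2\,dx.$$

Since $g$ is a polynomial times $e^{-x}$ and $g(0)=1$, we have $0<\sigma<\infty$. Let $\delta=1/(2k-1)$, $\beta=(1-\delta)/2$, and

$$b=n^{-\delta},\qquad N=nb,\qquad L=\lfloor 3N\log n\rfloor,$$

$$y_i=i/N,\qquad w_i=N^{-1}h(y_i)e^{-y_i},\qquad c_l=\sum_{i=l}^Lw_i.$$

Note that $b^{k-1}=N^{-1/2}=n^{-\beta}$, $i/n=by_i$ and $L=o(n)$. Sums without limits run from $1$ to $L$, and $u\ll v$ means $u=O(v)$.

**Lemma 1:** *As $n\to\infty$,*

(a) $\sum|w_i|(1+y_i)^k\ll1$, *and hence* $\max_l|c_l|\ll1$;

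(b) $\sum w_iy_i=1+O(1/N)$, *and* $\sum w_iy_i^j=O(1/N)$ *for* $2\leqslant j\leqslant k$;

(c) $N^{-1}\sum c_l^2\to\sigma^2$.

*Proof:* The terms in (a) are $\ll N^{-1}e^{-i/(2N)}$, which proves (a). If $|\psi(y)|+|\psi'(y)|\ll e^{-y/2}$, then comparing each term with the integral over $[y_i,y_{i+1}]$ gives, uniformly in $1\leqslant l\leqslant L$,

$$\Big|\frac1N\sum_{i=l}^L\psi(y_i)-\int_{y_l}^\infty\psi\Big|\leqslant\frac1N\int_0^\infty|\psi'|+\int_{3\log n}^\infty|\psi|\ll\frac1N.\tag{2}$$

For $l=1$ the lower limit $y_1=1/N$ can be replaced by $0$. The choice $\psi(y)=y^jh(y)e^{-y}$ gives (b), by (1). The choice $\psi(y)=h(y)e^{-y}$ gives $c_l=g(y_l)+O(1/N)$. Hence $N^{-1}\sum c_l^2=N^{-1}\sum g(y_l)^2+O(L/N^2)$, and (2) with $\psi=g^2$ gives (c). ∎

**Lemma 2:** *Let $0<p<1$, and let $Q$ be a real function on $(0,1)$ such that, as $s\to0$,*

$$Q(p+s)=Q(p)+a_1s+R(s)+o(|s|^k),\qquad R(s)=\sum_{j=2}^ka_js^j.\tag{3}$$

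*Let $\varepsilon_n=o(b^{k-1})$. Then, uniformly over all $u_0,\dots,u_L$ satisfying $|u_i-p-i/n|\leqslant\varepsilon_n$,*

$$\sum w_i\,(Q(u_i)-Q(u_0))=a_1\sum w_i\,(u_i-u_0)+o(b^k).$$

*Proof:* Put $s_i=u_i-p$, so that $|s_i-by_i|\leqslant\varepsilon_n$. For large $n$, both $|s_i|$ and $by_i$ are at most $b(1+y_i)$, which tends to zero uniformly in $i\leqslant L$. As $|R'(s)|\ll|s|$ near $0$, the mean value theorem gives $|R(s_i)-R(by_i)|\ll\varepsilon_nb(1+y_i)$. So by (3), uniformly in $0\leqslant i\leqslant L$,

$$Q(u_i)=Q(p)+a_1s_i+R(by_i)+o(b^k)(1+y_i)^k.$$

Subtract the case $i=0$, multiply by $w_i$ and sum. The error terms add up to $o(b^k)$ by Lemma 1(a), and $\sum w_iR(by_i)\ll b^2/N=b^{2k}$ by Lemma 1(b). ∎

## 2. The limit theorem for density quantile estimators

Let $F_n$ be the empirical distribution function of $X_1,\dots,X_n$, and write $G^{-1}(p)=\inf\{x:G(x)\geqslant p\}$ for any distribution function $G$. In the notation above, Babu's estimator and its standardized form are

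$$T(n,k,p)=b^{-1}\sum w_i\,\big(F_n^{-1}(p+i/n)-F_n^{-1}(p)\big),$$

$$A(n,k,p)=n^{\beta}\sigma^{-1}\big(T(n,k,p)f(F^{-1}(p))-1\big).$$

Apart from Slutsky's lemma, we use three textbook facts of probability. For (i) see Pyke (1965); for (ii) and (iii) see Billingsley (1995, Theorems 22.4 and 27.3).

(i) If $E_1,E_2,\dots$ are independent standard exponential variables and $S_j=E_1+\dots+E_j$, then $(S_j/S_{n+1})_{1\leqslant j\leqslant n}$ is distributed as the order statistics of $n$ independent $U[0,1]$ variables.

(ii) *Kolmogorov's inequality.* The largest absolute partial sum of finitely many independent centred variables, of total variance $v$, exceeds $x>0$ with probability at most $v/x^2$.

(iii) *Lyapunov's theorem.* Sums of independent centred variables converge weakly to $N(0,1)$ if their variances tend to $1$ and the sum of the third absolute moments of their terms tends to $0$.

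**Theorem 1** (Babu, 1986)**:** *Let $\{X_n\}$ be i.i.d. with distribution function $F$, let $k\geqslant2$, and fix $0<p_1<\dots<p_m<1$. Suppose that, in a neighbourhood of each $F^{-1}(p_j)$, $F$ is $k$ times continuously differentiable and $f=F'>0$. Then $(A(n,k,p_1),\dots,A(n,k,p_m))$ converges weakly to a vector of $m$ independent standard normal variables.*

*Proof:* Put $Q=F^{-1}$ and $U_j=S_j/S_{n+1}$. By (i), we may take the ordered sample to be $Q(U_1),\dots,Q(U_n)$. Fix $p\in\{p_1,\dots,p_m\}$ and let $r=\lceil np\rceil$. For large $n$,

$$F_n^{-1}(p+i/n)=Q(U_{r+i}),\qquad 0\leqslant i\leqslant L.$$

By the inverse function theorem and Taylor's theorem, (3) holds with $a_1=1/f(Q(p))$.

Let $M=\max_{j\leqslant n+1}|S_j-j|$. The identity $nU_j-j=(S_j-j)-U_j(S_{n+1}-n)$ shows that

$$|U_{r+i}-p-i/n|\leqslant(2M+2)/n.$$

By (ii), $P(M>\sqrt n\log n)\to0$. So, with probability tending to one, Lemma 2 applies to $u_i=U_{r+i}$ with $\varepsilon_n=4n^{-1/2}\log n$, which is $o(b^{k-1})$ because $\beta<1/2$. Since $U_{r+i}-U_r=(E_{r+1}+\dots+E_{r+i})/S_{n+1}$, the lemma yields

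$$T(n,k,p)f(Q(p))=\frac{n}{S_{n+1}}\cdot\frac1N\sum c_lE_{r+l}+o_p(N^{-1/2}).\tag{4}$$

Define

$$Z_n(p)=\sigma^{-1}N^{-1/2}\sum c_l\,(E_{r+l}-1).$$

Its variance tends to $1$ by Lemma 1(c). The third absolute moments of its terms add up to $O(LN^{-3/2})=o(1)$ by Lemma 1(a). Thus $Z_n(p)$ converges weakly to $N(0,1)$ by (iii).

In (4) we have $n/S_{n+1}=1+O_p(n^{-1/2})=1+o_p(N^{-1/2})$. Also $N^{-1}\sum c_l=\sum w_iy_i=1+O(1/N)$ by Lemma 1(b). The right side of (4) is therefore $1+\sigma N^{-1/2}Z_n(p)+o_p(N^{-1/2})$, that is,

$$A(n,k,p)=Z_n(p)+o_p(1).$$

Finally, as $L=o(n)$, the variables $Z_n(p_1),\dots,Z_n(p_m)$ involve disjoint blocks of the $E_j$ for large $n$, and are then independent. The theorem follows from Slutsky's lemma. ∎

*Remark 1:* Babu expands $Q$ about the random point $U_r$, which leads to powers of the increments $U_{r+i}-U_r$. Lemma 2 expands about the fixed point $p$. The nonlinear part $R$ has slope only $O(b(1+y_i))$ at the relevant arguments, so a crude global bound allows these arguments to be replaced by $i/n$. The moment conditions (1) then remove $R$. What remains is the estimator for a uniform sample, which is exactly a weighted sum of independent variables divided by $S_{n+1}$.

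## 3. The limit theorem under a pointwise condition

The smoothness of $F$ entered the proof only through the expansion (3) at the points $p_j$. This gives the following extension, which covers every $F$ that is $k$ times differentiable, with positive first derivative, at the points $F^{-1}(p_j)$.

**Theorem 2:** *Let $\{X_n\}$, $k$ and $p_1,\dots,p_m$ be as in Theorem 1. In place of the smoothness assumption, suppose that for each $x=F^{-1}(p_j)$ there is a polynomial $\pi$ with $\pi(0)=0$ and $\pi'(0)>0$ such that*

$$F(x+v)=F(x)+\pi(v)+o(|v|^k)\quad\text{as }v\to0.\tag{5}$$

*Then the conclusion of Theorem 1 holds, with $f(x)=F'(x)=\pi'(0)$.*

*Proof:* It is enough to verify (3), with $a_1=1/\pi'(0)$, at $p=p_j$. Since $F$ is continuous at $x$, we have $F(x)=p$. Let $H$ be the smooth local inverse of $\pi$ at $0$, and fix $\eta>0$. By (5), as $s\to0$,

$$F\big(x+H(s)\pm\eta|s|^k\big)=p+s\pm\big(\pi'(0)+o(1)\big)\eta|s|^k.$$

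For small $s\neq0$ these two values lie strictly on opposite sides of $p+s$, so $|Q(p+s)-x-H(s)|\leqslant\eta|s|^k$. As $\eta$ is arbitrary, $Q(p+s)=x+H(s)+o(|s|^k)$. Taylor's theorem for $H$ now gives (3). ∎
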